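# The Minimum Estimator Variance for the Sparse Linear Model over All Fixed and Random System Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how small the variance of an unbiased estimator of an $S$-sparse vector can be, at a given parameter vector, when the noise is white Gaussian and the system matrix is arbitrary with column norms at most one. A bound of Schmutzhard *et al.* for the identity matrix involves only the weakest of the $S$ entries, whose signal-to-noise ratio (SNR) is $\xi^2$. For fixed matrices, we determine the minimum exactly: all $S$ entries contribute, and orthonormal columns are optimal at every SNR. For random matrices known to the estimator, with unbiasedness understood on average over the matrix, we determine the minimum up to absolute constants: only the $\min\{S,\lfloor 1+\xi^4\rfloor\}$ weakest entries contribute, and $O(1+\xi^4)$ measurements suffice. Thus, the off-support term of the earlier bound can be raised by a factor of up to $S$ for every fixed matrix, but by at most $O(1+\xi^4)$ if random matrices are admitted. Like the Barankin bound, these results are local: the estimator and the distribution of the matrix may be tuned to the parameter vector.

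**Index Terms**—Sparsity, unbiased estimation, sparse linear model, Barankin bound, measurement design, RKHS.

## I. Introduction

In the *sparse linear model* (SLM), a nonrandom vector from $\mathcal X_S\triangleq\{x\in\mathbb R^N:\|x\|_0\le S\}$, with $1\le S<N$ known, is observed through
$$y=Hx+n,\qquad n\sim\mathcal N(0,I).$$
Here $H\in\mathbb R^{M\times N}$ is known and has columns $h_1,\dots,h_N$. The noise variance has been scaled to one. The case $H=I$ is the *sparse signal in noise model* (SSNM).

We are interested in the mean squared error (MSE) $\varepsilon(\hat x;x_0)$ at a given $x_0\in\mathcal X_S$. Number the coordinates so that $\mathcal T\triangleq\{1,\dots,S\}$ contains $\operatorname{supp}(x_0)$ and the magnitudes $\xi_j\triangleq|x_{0,j}|$ satisfy $\xi_1\le\dots\le\xi_S$. Put $\xi\triangleq\xi_1$ and $q_j\triangleq e^{-\xi_j^2}$.

Early variance bounds for these models appear in [2], [3]. Schmutzhard *et al.* [1] obtained a bound for general $H$ by imposing the bias constraint on just one coordinate subspace. For unbiased estimation in the SSNM, it reads
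$$\varepsilon(\hat x;x_0)\ge S+(N-S)\,q_1. \tag{1}$$
Jung *et al.* [4, Sec. VIII] later found the exact minimum for the SSNM,
$$S+(N-S)\Big[1-\prod_{j=1}^S(1-q_j)\Big]. \tag{2}$$
For general $H$, their bounds again use one subspace per component.

Each $q_j$ stems from one subspace, in which the index $j$ is exchanged for an index outside $\mathcal T$. So (1) counts one subspace and (2) counts $S$ of them. Correlated columns might make these subspaces redundant and bring the minimum back to (1). This raises the question of how far (1) can be improved over all matrices with $\|h_j\|\le1$.

We give two answers.

- **Fixed matrices.** Expression (2) is a lower bound for every such matrix. We derive this from a multi-subspace bound, for arbitrary bias, that implies the theorem of [1]. The optimality of orthogonal columns is classical without sparsity [5], but the Cramér–Rao bound (CRB) behind it does not detect the terms $q_j$.
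- **Random matrices.** If unbiasedness is only required on average over $H$, the bracket in (2) is replaced, up to absolute constants, by
$$Q\triangleq\sum_{j=1}^{L}q_j,\qquad L\triangleq\min\{S,\lfloor1+\xi^4\rfloor\}. \tag{3}$$

In particular, a random matrix with very few rows can have a much smaller Barankin bound than every fixed matrix.

Sections II and III collect background on estimation and on reproducing kernel Hilbert spaces (RKHS). Section IV treats fixed matrices. Section V proves the lower bound for random matrices, and Section VI constructs a matrix that attains it. Section VII compares the resulting SNR thresholds. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

## II. Basic Concepts

### A. Fixed and Random Matrices

A *random matrix* has a finite number of rows, is independent of $n$, and is revealed to the estimator. We call it *normalized* if $\|h_j\|\le1$ almost surely for all $j$. A fixed matrix is a special case.

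An estimator $\hat x(y,H)$ is *unbiased* if $\mathsf E_x\hat x=x$ for all $x\in\mathcal X_S$, where the expectation is over both $n$ and $H$. Its MSE is then the sum of the component variances $v(\hat x_k;x_0)$. If unbiasedness is demanded for each realization of $H$, the results for fixed matrices apply instead.

Let $\varepsilon_{\rm fix}(x_0)$ and $\varepsilon_{\rm rnd}(x_0)$ be the infima of the MSE at $x_0$ over all unbiased estimators and all normalized fixed or random matrices, respectively. As in the Barankin bound [6] and in locally optimal design [7], the estimator and the distribution of $H$ may depend on $x_0$. Unbiasedness must nevertheless hold on all of $\mathcal X_S$.

For $k\in\mathcal T$, the line through $x_0$ along the $k$th axis lies in $\mathcal X_S$. The CRB on this line gives
$$v(\hat x_k;x_0)\ge1/\mathsf E\|h_k\|^2\ge1,\qquad k\in\mathcal T. \tag{4}$$

### B. The Optimum Estimator for the SSNM

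The following construction is due to [1] for $S=1$ and to [4] in general. Let $H=I$. For $\mathcal T_1\subseteq\mathcal T$, define
$$Z_1\triangleq\prod_{j\in\mathcal T_1}\big(1-e^{-x_{0,j}y_j-x_{0,j}^2/2}\big).$$
Direct Gaussian integration gives
$$\mathsf E_xZ_1=\prod_{j\in\mathcal T_1}(1-e^{-x_{0,j}x_j}),\qquad \mathsf E_{x_0}Z_1=\mathsf E_{x_0}Z_1^2=\prod_{j\in\mathcal T_1}(1-q_j). \tag{5}$$
If $x\in\mathcal X_S$ and $x_k\neq0$ for some $k\notin\mathcal T$, then $x_j=0$ for some $j\in\mathcal T$. Take $\mathcal T_1=\mathcal T$, and set $\hat x_k=y_k$ for $k\in\mathcal T$ and $\hat x_k=y_k(1-Z_1)$ otherwise. By (5), this estimator is unbiased and its MSE at $x_0$ is (2).

## III. The RKHS Framework

For $v\in\mathbb R^M$, let $\rho_v\triangleq\exp(v^Tn-\|v\|^2/2)$. Given $H$, the likelihood ratio of $x_0+u$ with respect to $x_0$ is $\rho_{Hu}$, with $n=y-Hx_0$. We have $\mathsf E\rho_v=1$ and $\mathsf E\rho_v\rho_w=e^{v^Tw}$. In particular, the mean of an estimator with finite variance at $x_0$ may be differentiated under the expectation.

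We use Bargmann's description [8] of the RKHS with kernel $e^{v^Tw}$. Let $z=z'+iz''\in\mathbb C^M$, where $z',z''\sim\mathcal N(0,I/2)$ are independent. To each square-integrable $f(n)$ there corresponds an entire function $F$ such that
$$\mathsf E|F(z)|^2=\mathsf Ef^2,\qquad \mathsf E\big[F(z)\,\overline{e^{v^Tz}}\big]=\mathsf E[f\rho_v]\quad(v\in\mathbb R^M).$$

Apply this for each $H$ to $f(n)=\hat x_k(Hx_0+n,H)$, and put $\lambda\triangleq H^Tz$, with $z$ independent of $H$. Averaging over $H$ yields
$$\mathsf E|F|^2=\mathsf E_{x_0}\hat x_k^2,\qquad \mathsf E\big[F\,\overline{e^{u^T\lambda}}\big]=\mathsf E_{x_0+u}\hat x_k. \tag{6}$$

## IV. A Lower Bound for a Fixed Matrix

### A. A Box of Test Points

Choose an index set $\mathcal B$ with $1\le|\mathcal B|\le S$ such that the submatrix $H_{\mathcal B}$ has full column rank. Choose distinct indices $j_1,\dots,j_m\notin\mathcal B$, where $m=S+1-|\mathcal B|$. Let $P_i$ be the orthogonal projection onto the span of the columns indexed by $\mathcal B\cup\{j_1,\dots,j_i\}$.

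Let $\bar x$ be supported on $\mathcal B\cup\{j_1,\dots,j_m\}$ with $H\bar x=P_mHx_0$. By the Gram–Schmidt procedure, there is a vector $v_i$ supported on $\mathcal B\cup\{j_1,\dots,j_i\}$ whose $j_i$th entry is $1$ and for which $Hv_i=(I-P_{i-1})h_{j_i}$. Define
$$d_0\triangleq(I-P_m)Hx_0,\qquad d_i\triangleq\bar x_{j_i}Hv_i,\qquad w_i\triangleq e^{-\|d_i\|^2}.$$
The vectors $d_0,\dots,d_m$ are orthogonal to each other and to the range of $H_{\mathcal B}$.

For nonempty $J\subseteq\{1,\dots,m\}$, consider the test point
$$x_J\triangleq\bar x-\sum_{i\in J}\bar x_{j_i}v_i.$$
Its entry with index $j_{\max J}$ is zero. Hence $x_J+s\in\mathcal X_S$ for every $s$ supported on $\mathcal B$, and
$$H(x_J+s-x_0)=Hs-d_0-\sum_{i\in J}d_i. \tag{7}$$
Thus the points $Hx_J$ and $H\bar x$ are the vertices of a rectangular box, however correlated the columns are.

### B. Lower Bound on the Variance

Define
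$$W\triangleq w_0\rho_{-d_0}\Big[1-\prod_{i=1}^m(1-w_i\rho_{-d_i})\Big],\qquad \Theta\triangleq w_0\Big[1-\prod_{i=1}^m(1-w_i)\Big].$$
The variables $\rho_{-d_0},\dots,\rho_{-d_m}$ and $H_{\mathcal B}^Tn$ are independent. Since $\mathsf E\rho_{-d_i}^2=1/w_i$, we get $\mathsf EW=\mathsf EW^2=\Theta$.

Let $\hat x_k$ have mean $\gamma(x)$ on $\mathcal X_S$. Expanding the product and using (7) gives $\mathsf E_{x_0}[\hat x_kW\rho_{Hs}]=\Theta\,\bar\gamma(s)$, where
$$\bar\gamma(s)\triangleq\frac{w_0}{\Theta}\sum_{J\ne\emptyset}(-1)^{|J|+1}\Big(\prod_{i\in J}w_i\Big)\gamma(x_J+s).$$
The weights in this sum add up to one.

The zero-mean variables $W-\Theta$ and $WH_{\mathcal B}^Tn$ are uncorrelated, with covariances $\Theta(1-\Theta)$ and $\Theta H_{\mathcal B}^TH_{\mathcal B}$. Their covariances with $\hat x_k$ are $\Theta[\bar\gamma(0)-\gamma(x_0)]$ and $\Theta\nabla\bar\gamma(0)$, where the gradient is over the entries in $\mathcal B$. Projecting $\hat x_k$ onto these variables, as in the Hammersley–Chapman–Robbins bound [9], proves our first result.

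**Theorem 1.** *Let $H$ be fixed, and let $\hat x_k$ have mean $\gamma(x)$ on $\mathcal X_S$ and finite variance at $x_0$. For every choice of $\mathcal B,j_1,\dots,j_m$ as above,*
$$v(\hat x_k;x_0)\ge\Theta\,\nabla\bar\gamma(0)^T(H_{\mathcal B}^TH_{\mathcal B})^{-1}\nabla\bar\gamma(0)+\frac{\Theta}{1-\Theta}\,[\bar\gamma(0)-\gamma(x_0)]^2, \tag{8}$$
*where the last term is omitted if $\Theta=1$.*

For $m=1$, $\Theta$ is the factor $\beta_{x_0}^2$ of [1] with index set $\mathcal B$. The bound of [1] is then (8) with the last term replaced by $\Theta\bar\gamma(0)^2-\gamma(x_0)^2$. This is smaller by $[\Theta\bar\gamma(0)-\gamma(x_0)]^2/(1-\Theta)$ if $\Theta<1$, and the bounds agree if $\Theta=1$.

### C. Special Case: Unbiased Estimation

Let $H$ be normalized and $\hat x$ unbiased, which forces $h_k\ne0$. For $k\notin\mathcal T$, take $\mathcal B=\{k\}$, $j_i=i$ for $i=1,\dots,S$, and $\bar x=x_0$. Then $w_0=1$ and $\nabla\bar\gamma=1$. Moreover, $\|d_i\|\le\xi_i\|h_i\|\le\xi_i$. Therefore
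$$v(\hat x_k;x_0)\ge\frac{\Theta}{\|h_k\|^2}\ge1-\prod_{j=1}^S(1-q_j). \tag{9}$$
Together with (4), this shows that (2) is a lower bound.

Suppose that $\xi>0$ and that (2) is attained. Equality in (9) requires $\|h_k\|=1$ and $\|d_i\|=\xi_i$ for all $i$. So $h_k,h_1,\dots,h_S$ are orthonormal for each $k\notin\mathcal T$. Equality also requires $\hat x_k$ to coincide with its projection, $Wh_k^T(y-Hx_0)$.

Evaluate the mean of this estimator at the $l$th unit vector, $l\notin\mathcal T\cup\{k\}$. There $W$ has mean $1$ and is independent of the other factor, so the mean is $h_k^Th_l$. Unbiasedness forces it to vanish. With Section II-B, we obtain the following.

**Theorem 2.** *For every $x_0\in\mathcal X_S$,*
$$\varepsilon_{\rm fix}(x_0)=S+(N-S)\Big[1-\prod_{j=1}^S(1-q_j)\Big].$$
*If $\|x_0\|_0=S$, a normalized fixed matrix attains this value if and only if its columns are orthonormal.*

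## V. A Lower Bound for Random Matrices

The box depends on $H$, so it cannot be used when the mean is only prescribed on average. We now need a single test function of $\lambda$ that works for all normalized matrices. Fix $k\notin\mathcal T$, and let $\hat x_k$ be unbiased with finite variance at $x_0$.

### A. The Test Function

For $j\le L$, put $\mu_\nu\triangleq\frac1L\sum_{l\le L,\,l\ne j}\lambda_l^\nu$. With $\operatorname{sinc}w\triangleq(\sin w)/w$, define
$$g_j(\lambda)\triangleq\sin(\lambda_k)\;e^{-\mu_2/16}\operatorname{sinc}\big(\sqrt{\mu_4}/16\big),\qquad G\triangleq\sum_{j=1}^Lq_j\,e^{-x_{0,j}\lambda_j}g_j(\lambda).$$
Each $g_j$ is entire, because sinc is even, and does not depend on $\lambda_j$.

If $u_j=-x_{0,j}$ and $u$ is supported on $\mathcal T\cup\{k\}$, then $x_0+u\in\mathcal X_S$, and the mean in (6) equals $u_k$. Differentiate with respect to the entries other than $u_j$, and then set these entries to zero. This gives
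$$\mathsf E\big[F\,\overline{e^{-x_{0,j}\lambda_j}g(\lambda)}\big]=\frac{\partial g}{\partial\lambda_k}(0)$$
for every real polynomial $g$ in the $\lambda_l$ with $l\in(\mathcal T\cup\{k\})\setminus\{j\}$.

The Taylor polynomials of $g_j$ are bounded by $\exp(\Lambda+\Lambda^2/8)$, where $\Lambda\triangleq\max_l|\lambda_l|$. Given $H$, each $\lambda_l$ is circular Gaussian with variance at most one. By dominated convergence in mean square, the identity extends to $g_j$. Hence $\mathsf E[F\bar G]=Q$, and the Cauchy–Schwarz inequality yields
$$v(\hat x_k;x_0)\ge Q^2/\mathsf E|G|^2. \tag{10}$$
It remains to show that $\mathsf E|G|^2\le CQ$ for each fixed normalized $H$.

### B. The Damping Factor

The factor $g_j$ is small in directions along which many columns are aligned.

**Lemma 1.** *For $v\in\mathbb R^M$, let $A_j(v)\triangleq\frac1L\sum_{l\le L,\,l\neq j}(h_l^Tv)^4$. Then*
$$\mathsf E\big|g_j(H^T(z+v))\big|^2\le\frac{C}{1+A_j(v)}.$$

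*Proof.* Write $H^T(z+v)=\lambda'+i\lambda''$. The two parts are independent, and each $\lambda_l''$ is zero-mean Gaussian with variance at most $1/2$. With sums over $l\le L$, $l\ne j$, let
$$P=\tfrac1L\sum\lambda_l'^2,\qquad R=\tfrac1L\sum\lambda_l''^2,\qquad R'=\frac{\sum\lambda_l'^2\lambda_l''^2}{\sum\lambda_l'^2},$$
where $0/0=0$. Then $\operatorname{Re}\mu_2=P-R$.

For a complex vector $w$, we have $(\operatorname{Im}\sqrt{w^Tw})^2=\frac12(|w^Tw|-\operatorname{Re}w^Tw)\le\|\operatorname{Im}w\|^2$. Taking $w_l=\lambda_l^2/\sqrt L$ gives
$$|\operatorname{Im}\sqrt{\mu_4}|\le2\sqrt{PR'}\le P+R'.$$
For scalar $w$, we have $|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}\min\{1,1/|w|\}$. The terms in $P$ therefore cancel, and
$$|g_j|^2\le256\,\min\{1,|\mu_4|^{-1}\}\;e^{2|\lambda_k''|+(R+R')/8}. \tag{11}$$

The square of the exponential is at most $e^{16}\exp[(\lambda_k''^2+R+R')/4]$. Given $\lambda'$, this exponent is a nonnegative combination of the $\lambda_l''^2$ with total weight at most $3/4$. By Jensen's inequality, the expectation of the square is at most $2e^{16}$.

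Next, let $A=A_j(v)\ge1$ and $a_l=h_l^Tv$. The $L^8$ norm of $\lambda_l^4-a_l^4$ is at most $C(1+|a_l|^3)$. By the inequalities of Minkowski and Hölder, the $L^8$ norm of $\mu_4-A$ is at most $CA^{3/4}$. Markov's inequality gives $\mathsf P(|\mu_4|<A/2)\le CA^{-2}$. Consequently,
$$\mathsf E\min\{1,|\mu_4|^{-2}\}\le C(1+A)^{-2},$$
which also holds trivially for $A<1$. Applying Cauchy–Schwarz to (11) finishes the proof. ∎

### C. The Norm of the Test Function

Let $b_j\triangleq-x_{0,j}h_j$ and $\Delta_j\triangleq\xi_j^2-\|b_j\|^2\ge0$, so that $|e^{-x_{0,j}\lambda_j}|=e^{b_j^Tz'}$. Multiplying the density of $z'$ by $e^{(b_i+b_j)^Tz'}$ scales it by $e^{\|b_i+b_j\|^2/4}$ and shifts its mean to $v_{ij}\triangleq(b_i+b_j)/2$. By Cauchy–Schwarz and Lemma 1,
$$\mathsf E|G|^2\le C\sum_{i,j\le L}\frac{\sqrt{q_iq_j}\;\kappa_{ij}}{\sqrt{(1+A_i(v_{ij}))(1+A_j(v_{ij}))}}, \tag{12}$$
where
$$\kappa_{ij}\triangleq\exp\Big(-\frac{\Delta_i+\Delta_j}2-\frac{\|b_i-b_j\|^2}4\Big)\le1.$$

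If $\xi<1$, then $L=1$, and (12) is at most $CQ$. So assume $\xi\ge1$, in which case $L\le2\xi^4$. Write $i\sim j$ if $\kappa_{ij}\ge e^{-\xi^2/16}$, and let $n_i\triangleq|\{l\le L:l\sim i\}|$. The pairs with $i\not\sim j$ contribute at most $CLe^{-\xi^2/16}Q\le CQ$.

The relation $i\sim l$ implies $\|b_i-b_l\|\le\xi/2$ and $\|b_l\|^2\ge7\xi_l^2/8$. If $i\sim j$ and $i\sim l$, then $\|v_{ij}-b_l\|\le3\xi/4$, and hence
$$|h_l^Tv_{ij}|\ge\frac{\|b_l\|}{\xi_l}\Big(\|b_l\|-\frac{3\xi}4\Big)\ge\sqrt{\tfrac78}\Big(\sqrt{\tfrac78}-\tfrac34\Big)\xi\ge\frac\xi6.$$
Thus $A_i(v_{ij})\ge(n_i-1)\xi^4/(6^4L)$. Since $L\le2\xi^4$, this gives $1+A_i(v_{ij})\ge cn_i$, and likewise for $j$. The remaining pairs in (12) therefore contribute at most
$$C\sum_{i\sim j}\sqrt{\frac{q_iq_j}{n_in_j}}\le\frac C2\sum_{i\sim j}\Big(\frac{q_i}{n_i}+\frac{q_j}{n_j}\Big)\le CQ.$$
Inserting this into (10) and adding (4), we arrive at the following bound.

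**Theorem 3.** *There is an absolute constant $c>0$ such that, for every normalized random matrix, every unbiased estimator, and every $x_0\in\mathcal X_S$,*
$$\varepsilon(\hat x;x_0)\ge S+c\,(N-S)\,Q.$$

## VI. A Random Matrix That Attains the Bound

We place the columns in random rows with random signs, as in CountSketch [10]. The probability $p$ of entering a given row is itself random. The mean of our estimator will be a power series whose coefficients are polynomials in $p$, and we extrapolate these to a slightly *negative* probability. Extrapolation in a sampling parameter is familiar from species estimation [11] and population recovery [12]. The choice of the distribution of $p$ is an extrapolation design problem in the sense of [13].

### A. Extrapolation to a Negative Probability

Let $\zeta\ge1$, and let $t$ be a standard Cauchy variable. Define
$$p\triangleq\tfrac12\sin^2(t/\zeta^2),\qquad m\triangleq\min\{\lceil\zeta^4\rceil,\lfloor1/(2p)\rfloor\},\qquad p_*\triangleq-\frac1{\cosh\zeta^2-1}.$$
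Since $\lfloor1/(2p)\rfloor\ge1/(4p)$, we have
$$mp\le\frac12,\qquad m\ge\frac{\zeta^4}{2(1+t^2)}. \tag{13}$$

**Lemma 2.** *For each $\nu\ge1$, there is a polynomial $a_\nu$ such that $\mathsf E[m\,a_\nu(p)f(p)]=f(p_*)$ for all real polynomials $f$ of degree at most $\nu$ with $f(0)=0$, and*
$$\mathsf E[m\,a_\nu(p)^2]\le C\zeta^4e^{-2\zeta^2}e^{10\nu/\zeta^2}. \tag{14}$$

*Proof.* By the Riesz representation theorem, it suffices to bound $f(p_*)^2/\mathsf E[mf(p)^2]$ by the right-hand side of (14).

Let $\varphi(t)\triangleq f(p(t))\operatorname{sinc}^2t$. This function is even and vanishes at $0$. Its Fourier transform $\hat\varphi$ is supported in $[-b,b]$, where $b=2+2\nu/\zeta^2$. By (13) and $\operatorname{sinc}^2t\le2/(1+t^2)$,
$$\int\varphi^2dt\le4\pi\,\mathsf E\frac{f(p)^2}{1+t^2}\le8\pi\zeta^{-4}\,\mathsf E[mf(p)^2].$$

Define $\tau>0$ by $\sinh(\tau/\zeta^2)=1/\sinh(\zeta^2/2)$. Then $p(i\tau)=p_*$, and
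$$\tau\le\frac{\zeta^2}{\sinh(\zeta^2/2)}\le\min\{2,\,4\zeta^2e^{-\zeta^2/2}\}.$$
Because $\varphi$ is even and $\varphi(0)=0$,
$$\varphi(i\tau)=\frac1{2\pi}\int_{-b}^b\hat\varphi(\omega)(\cosh\omega\tau-1)\,d\omega.$$
Since $\tau\le2$, we have $\cosh\omega\tau-1\le\tau^2e^{2b}$ on this interval. Cauchy–Schwarz and Parseval's identity give
$$f(p_*)^2\le|\varphi(i\tau)|^2\le\frac b\pi\tau^4e^{4b}\int\varphi^2dt\le C\zeta^4e^{-2\zeta^2}e^{5b}\,\mathsf E[mf(p)^2].\qquad∎$$

### B. The Matrix and the Estimator

Partition $\mathcal T$ into $\mathcal T_1$ and $\mathcal T_2$, with $\xi_j\ge\zeta$ for $j\in\mathcal T_2$. Put
$$\theta_j\triangleq\frac{\cosh\zeta^2-1}{\cosh(\zeta\xi_j)-1}\le1\quad(j\in\mathcal T_2),\qquad\theta_j\triangleq1\quad(j\notin\mathcal T).$$

The matrix has one *private* row for each $j\in\mathcal T_1$, one *common* row, and $\lceil\zeta^4\rceil$ *sampling* rows. Each column has exactly one nonzero entry:

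- A column $j\in\mathcal T_1$ has a $1$ in its private row.
- Given $t$, the other columns are independent. Column $j$ has a uniform random sign $s_j$, placed in each of the first $m$ sampling rows with probability $p\theta_j$, and in the common row otherwise.

The columns have unit norm, and $\mathsf E[H^TH]=I$.

Let $r\triangleq y-Hx_0$. Denote its entry in the common row by $r_0$, and its entries in the first $m$ sampling rows by $r_1,\dots,r_m$. Form $Z_1$ from the private rows as in Section II-B, and let
$$Z_2\triangleq1+\sum_{\nu\ge1}\frac{\zeta^{2\nu}}{(2\nu)!}\,a_\nu(p)\sum_{i=1}^m\mathrm{He}_{2\nu}(r_i).$$
Here $\mathrm{He}_d$ is the Hermite polynomial for which $\mathsf E\,\mathrm{He}_d(a+n_1)=a^d$ and $\mathsf E\,\mathrm{He}_d(n_1)^2=d!$.

Let $\chi_k$ indicate that column $k$ lies in the common row. The estimator is
$$\hat x_k\triangleq\begin{cases}x_{0,k}+h_k^Tr,&k\in\mathcal T,\\[1mm] \dfrac{\chi_ks_kr_0}{1-mp}\,(1-Z_1Z_2),&k\notin\mathcal T.\end{cases} \tag{15}$$
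Its dependence on $t$ can be removed by conditioning on $(y,H)$. This operation does not involve $x$, preserves the mean, and does not increase the variance.

### C. Variance and Mean

For $k\in\mathcal T$, the estimator is unbiased because $\mathsf E[H^TH]=I$, and its variance at $x_0$ is $1$. Now let $k\notin\mathcal T$.

At $x_0$, we have $r=n$. The Hermite polynomials are orthogonal, so $Z_2$ has mean $1$, and (14) gives
$$\operatorname{var}Z_2=\sum_{\nu\ge1}\frac{\zeta^{4\nu}}{(2\nu)!}\mathsf E[ma_\nu^2]\le C\zeta^4e^{-2\zeta^2}\exp\big(\zeta^2e^{5/\zeta^2}\big)\le C\zeta^4e^{-\zeta^2}.$$
The last step uses $\zeta^2(e^{5/\zeta^2}-1)\le e^5-1$. Since $Z_1$ and $Z_2$ are independent, (5) and (13) yield
$$\mathsf E_{x_0}\hat x_k^2\le2\,\mathsf E_{x_0}(1-Z_1Z_2)^2\le2\sum_{j\in\mathcal T_1}q_j+C\zeta^4e^{-\zeta^2}. \tag{16}$$

Next, let $x=x_0+u\in\mathcal X_S$. The likelihood ratio has second moment at most $\exp(\|u\|_1^2)$, so the series may be integrated term by term under $x$.

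Given $t$, the event $\chi_k=1$ has probability $1-mp$. On this event, $s_kr_0$ equals $x_k$ plus $s_k$ times a variable that does not involve $s_k$. Neither $Z_1$ nor $Z_2$ involves $s_k$. Averaging over $s_k$ therefore gives
$$\mathsf E_x\hat x_k=x_k\big(1-\mathsf E_xZ_1\cdot D\big), \tag{17}$$
where $D$ is the mean of $Z_2$ with column $k$ deleted from the sampling rows.

Given $t$, each $\mathrm{He}_{2\nu}(r_i)$ then has mean
$$f_\nu(p)\triangleq\mathsf E\Big(\sum_{j\notin\mathcal T_1\cup\{k\}}B_js_ju_j\Big)^{2\nu},$$
with independent Bernoulli variables $B_j$ of means $p\theta_j$. Only monomials with even exponents survive the average over the signs, and these involve between $1$ and $\nu$ indices. So $f_\nu$ is a polynomial of degree at most $\nu$ with $f_\nu(0)=0$. Its generating function is
$$1+\sum_{\nu\ge1}\frac{\omega^{2\nu}}{(2\nu)!}f_\nu(p)=\prod_{j\notin\mathcal T_1\cup\{k\}}\big[1+p\theta_j(\cosh\omega u_j-1)\big].$$
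Each coefficient in $\omega$ is an identity between polynomials in $p$, so the formula also holds at $p_*$. By Lemma 2,
$$D=\prod_{j\notin\mathcal T_1\cup\{k\}}\big[1+p_*\theta_j(\cosh\zeta u_j-1)\big].$$

If $x_k\neq0$, then $x_j=0$ for some $j\in\mathcal T$. For $j\in\mathcal T_1$, (5) gives $\mathsf E_xZ_1=0$. For $j\in\mathcal T_2$, we have $|u_j|=\xi_j$, so the $j$th factor of $D$ vanishes. In every case, (17) equals $x_k$. Thus the estimator is exactly unbiased on $\mathcal X_S$.

It remains to choose the parameters.

- If $\xi\ge1$, take $\mathcal T_1=\{1,\dots,L\}$ and $\zeta=\min\{\xi_{L+1},2\xi\}$, with $\xi_{S+1}\triangleq\infty$. When $\zeta=2\xi$, we have $\zeta^4e^{-\zeta^2}\le16q_1$. Otherwise $L<S$, so $L\ge\xi^4$ and $\zeta^4e^{-\zeta^2}\le16Lq_{L+1}\le16Q$. In both cases, (16) is at most $CQ$.
- If $\xi<1$, use a single row of independent random signs and $\hat x=x_0+H^Tr$. Each component then has variance $1\le eQ$.

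Counting the rows and recalling Theorem 3, we obtain our main result.

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for all $1\le S<N$ and all $x_0\in\mathcal X_S$,*
$$S+c\,(N-S)\,Q\;\le\;\varepsilon_{\rm rnd}(x_0)\;\le\;S+C\,(N-S)\,Q,$$
*with $Q$ given by (3). The upper bound is achieved by a random matrix with at most $3+17\xi^4$ rows, entries in $\{0,\pm1\}$, and unit-norm columns.*

## VII. Special Case: Entries of Equal Magnitude

Let $x_0$ have $S$ nonzero entries of magnitude $\xi$, and suppose $S\ge\xi^4\ge1$. We may then take $\mathcal T_1=\emptyset$ and $\zeta=\xi$ in (16). All $\theta_j$ equal $1$, so the distribution of $H$ depends only on $N$ and $\xi$, and not on the support or the signs of $x_0$.

The variance per zero entry compares as follows.

| Setting | Variance per zero entry |
|---|---|
| Bound (1) of [1] | $e^{-\xi^2}$ |
| Best fixed matrix | exactly $1-(1-e^{-\xi^2})^S$ |
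| Best random matrix | of order $\xi^4e^{-\xi^2}$ |

Substituting into Theorems 2 and 4 gives the SNR at which the MSE reaches its known-support value $S$.

**Corollary.** *Let $S=\lfloor N^\beta\rfloor$ with $0<\beta<1$. Let $x_0$ have $S$ nonzero entries of magnitude $\xi$, where $\xi^2=\alpha\ln N$ and $\alpha>0$. As $N\to\infty$:*

1. *$\varepsilon_{\rm fix}/S\to1$ if $\alpha>1$, and $\varepsilon_{\rm fix}/S\to\infty$ if $\alpha<1$. Moreover, $\varepsilon_{\rm fix}/N\to1$ if $\alpha<\beta$.*
2. *$\varepsilon_{\rm rnd}/S\to1$ if $\alpha>1-\beta$, and $\varepsilon_{\rm rnd}/S\to\infty$ if $\alpha<1-\beta$.*

The threshold $\alpha=1-\beta$ predicted by (1) is therefore correct for random matrices, while no fixed matrix reaches it. For $1-\beta<\alpha<\beta$, every normalized fixed matrix has an MSE of at least $(1-o(1))N$. In the same range, a random matrix with $O(\ln^2N)$ rows achieves $(1+o(1))S$.

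This does not conflict with the measurement counts of compressed sensing. Like the optimum estimators of [1] and [4], estimator (15) involves $x_0$, and its variance elsewhere may be large. Its purpose is to show that no better bound at $x_0$ follows from unbiasedness, beyond a constant factor.

## VIII. Conclusion

We determined how far the single-subspace bound of [1] can be improved for unbiased estimation with normalized columns. For fixed matrices, all $S$ competing subspaces count, and the SSNM is the most favorable model. For random matrices with unbiasedness on average, only about $\min\{S,1+\xi^4\}$ of them count. Our constants in the random case are far from optimal, so Theorem 4 identifies the order of the minimum but is not a numerical design rule. The sharp constant, and the case of adaptively chosen rows, remain open.

## References

[1] S. Schmutzhard, A. Jung, F. Hlawatsch, Z. Ben-Haim, and Y. C. Eldar, "A lower bound on the estimator variance for the sparse linear model," in *Proc. 44th Asilomar Conf.*, 2010. arXiv:1009.3353.

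[2] Z. Ben-Haim and Y. C. Eldar, "The Cramér–Rao bound for estimating a sparse parameter vector," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[3] A. Jung, Z. Ben-Haim, F. Hlawatsch, and Y. C. Eldar, "Unbiased estimation of a sparse vector in white Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] A. Jung, S. Schmutzhard, F. Hlawatsch, Z. Ben-Haim, and Y. C. Eldar, "Minimum variance estimation of a sparse vector within the linear Gaussian model: An RKHS approach," *IEEE Trans. Inf. Theory*, vol. 60, 2014. arXiv:1304.3886.

[5] H. Hotelling, "Some improvements in weighing and other experimental techniques," *Ann. Math. Statist.*, vol. 15, 1944.

[6] E. W. Barankin, "Locally best unbiased estimates," *Ann. Math. Statist.*, vol. 20, 1949.

[7] H. Chernoff, "Locally optimal designs for estimating parameters," *Ann. Math. Statist.*, vol. 24, 1953.

[8] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform, Part I," *Comm. Pure Appl. Math.*, vol. 14, 1961.

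[9] J. D. Gorman and A. O. Hero, "Lower bounds for parametric estimation with constraints," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[10] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," *Theoret. Comput. Sci.*, vol. 312, 2004.

[11] I. J. Good and G. H. Toulmin, "The number of new species, and the increase in population coverage, when a sample is increased," *Biometrika*, vol. 43, 1956.

[12] A. Moitra and M. Saks, "A polynomial time algorithm for lossy population recovery," in *Proc. IEEE FOCS*, 2013.

[13] P. G. Hoel and A. Levine, "Optimal spacing and weighting in polynomial prediction," *Ann. Math. Statist.*, vol. 35, 1964.
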